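# The $k$-Support Norm and Network Design for Effective Resistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of selecting $k$ edges of a graph so as to minimize the effective resistance between two terminals. Chan, Lau, Schild, Wong and Zhou gave an $8$-approximation based on a convex relaxation, and conjectured that the integrality gap of the relaxation is exactly $2$. We prove this conjecture. The relaxation minimizes the $k$-support norm of a flow, and the description of that norm as an infimum of quadratics identifies a scale at which the flow can be rounded to integers. The same approach gives a deterministic $11/6$-approximation, and a ratio arbitrarily close to $9/8$ when $k$ is large compared with the distance between the terminals. We also show that the problem has no polynomial time approximation scheme unless $\mathrm{P}=\mathrm{NP}$, and that its weighted version has no constant factor approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

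## 1. Introduction

We study a network design problem introduced by Chan et al. (2022). The input is an undirected graph of unit resistors, two terminals $s$ and $t$, and a budget $k$. The task is to keep at most $k$ edges so that the effective resistance between $s$ and $t$ is as small as possible. A good solution must balance the length of the connections against their number. Chan et al. showed that the natural convex relaxation has integrality gap between $2$ and $8$, and conjectured that the lower bound is correct.

Our starting point is that this relaxation asks for a unit flow of least $k$-support norm. McDonald, Pontil and Stamos (2016) express the norm as an infimum of quadratics, whose parameters lie in a box and satisfy one linear constraint. They compute it by attaching a multiplier $1/\alpha^2$ to the constraint, after which the optimal parameters are the clipped values of $\alpha|w_i|$. In a network we can read $\alpha$ as the number of paths that the budget pays for. At that scale the optimal parameter of an edge is also the probability that the edge survives when its flow is rounded without bias to a neighboring integer. This leads to a short proof of the conjecture.

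A second aim of the paper is to understand how well the problem can be approximated. We show that the integrality gap is not a barrier for algorithms, and we prove lower bounds for both the unweighted and the weighted problem.

### 1.1 Related Work

The closest work is Chan et al. (2022). They derive the optimality conditions of the relaxation, including the fact that all fractionally chosen edges have the same potential drop, and they round by sampling paths independently. This gives ratio $8$, which they remark can be brought below $5$. They obtain $2+O(\varepsilon)$ when $k$ exceeds the distance between the terminals by a factor polynomial in $1/\varepsilon$. They also prove NP-hardness, and show that the version with general costs and resistances is hard to approximate below $2$ under the small-set expansion conjecture. They leave open the exact gap, the existence of an approximation scheme, and the approximability of the weighted version. We are not aware of later improvements to these bounds.

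The $k$-support norm is due to Argyriou et al. (2012). The scalar penalty in Section 3 is the reverse Huber function of Owen (2007), which also arises in the Boolean relaxations of Pilanci et al. (2015).

We borrow three further techniques. The dynamic program in Section 5.1 resembles one for fault-tolerant paths (Adjiashvili, 2013). The patching step in Section 5.2 is the gasoline argument of Berger et al. (2011). Subsampling a two-prover game to remove short detours, as we do in the appendix, is an idea of Dinitz et al. (2016).

### 1.2 Contributions

Our results are as follows.

- The integrality gap of the relaxation is exactly $2$ (Theorem 5).
- There is a deterministic polynomial time $11/6$-approximation (Theorem 7). The ratio improves to $9/8+\varepsilon$ when $k$ is at least $100/\varepsilon^2$ times the distance between the terminals (Theorem 8).
- The problem is NP-hard to approximate within some constant larger than one (Theorem 9).
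- With general costs and resistances, no constant ratio is achievable unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 11).

### 1.3 Notation

The graph has edge set $E$, with $m=|E|$, and $d\ge1$ is the distance from $s$ to $t$. We assume $d\le k\le m$. We orient the edges arbitrarily, let $A$ be the incidence matrix, and set $b=1_s-1_t$. A *flow of value* $\alpha$ is a vector $f\in\mathbb R^E$ with $Af=\alpha b$, and its *energy* is $\|f\|_2^2$. For $H\subseteq E$, we write $R(H)$ for the effective resistance between $s$ and $t$ in $H$. We write $x_+=\max(x,0)$, and apply floors and ceilings componentwise.

### 1.4 Organization

Section 2 defines the problem and its relaxation. In Section 3 we solve the relaxation, and in Section 4 we determine its gap. Section 5 contains the improved algorithms and Section 6 the hardness result. Section 7 treats totally unimodular systems and weighted networks, and Section 8 lists the remaining questions.

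## 2. Preliminaries

In this section we fix the problem and recall the facts that we need. By Thomson's principle, $R(H)$ is the least energy of a unit flow supported on $H$. The minimizer is the electrical flow, which has no directed cycles. Effective resistance does not increase when edges are added, and it satisfies the triangle inequality (see Lyons and Peres, 2016).

**Definition 1.** *The optimal value of the design problem is* $\mathrm{OPT}=\min\{R(H):|H|\le k\}$. *The value of its relaxation is*
$$R^*=\min_{Af=b}\|f\|_{(k)}^2,\qquad\text{where}\quad \|f\|_{(k)}^2=\inf\Big\{\sum_{e}\frac{f_e^2}{\theta_e}:\ 0<\theta_e\le1,\ \sum_e\theta_e\le k\Big\}.$$

The last expression is the formula of McDonald et al. (2016) for the squared $k$-support norm. If we minimize over $f$ first, we obtain the effective resistance of the network with conductances $\theta$, which is the program of Chan et al. (2022). The *integrality gap* is the supremum of $\mathrm{OPT}/R^*$ over all instances. The Cauchy–Schwarz inequality gives $\|f\|_{(k)}^2\ge\|f\|_1^2/k$, so that
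$$1/k\le R^*\le\mathrm{OPT}\le d.\tag{1}$$

For a flow $x$ of integer value $j$ we define the polytope
$$P(x)=\{y:\ Ay=jb,\ \lfloor x\rfloor\le y\le\lceil x\rceil\}.$$
The matrix $A$ is totally unimodular, so the vertices of $P(x)$ are integral (Hoffman and Kruskal, 1956). Linear programming then gives the following.

**Lemma 2.** *For every affine function $h$ there is an integral $F\in P(x)$ with $h(F)\le h(x)$. For rational data it can be found in polynomial time.*

The *interpolant* of a separable function $\sum_eh_e(y_e)$ is the affine function obtained by interpolating each $h_e$ linearly between $\lfloor x_e\rfloor$ and $\lceil x_e\rceil$. The function and its interpolant agree at the integral points of $P(x)$.

## 3. Computation of the Relaxation

We now put a price on the constraint $\sum_e\theta_e\le k$. Multiplying the flow by $\alpha$ turns the multiplier $1/\alpha^2$ into one. The problem in $\theta$ then separates, and each edge contributes
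$$\psi(x)=\inf_{0<\theta\le1}\Big(\frac{x^2}{\theta}+\theta\Big)=|x|\max(1,|x|)+\min(1,|x|),$$
with optimal parameter $\theta=\min(1,|x|)$. We define
$$\Psi(\alpha)=\min_{Ag=\alpha b}\sum_e\psi(g_e),\qquad S(g)=\sum_e\min(1,|g_e|).$$

Since $\psi(x)=2|x|+(|x|-1)_+^2$, the function $\Psi$ is convex. For rational $\alpha$, a minimizer is the solution of a convex quadratic program and can be computed exactly in polynomial time (Kozlov et al., 1980). Substituting $g=\alpha f$, with $f$ optimal in Definition 1, gives
$$\Psi(\alpha)\le\alpha^2R^*+k.\tag{2}$$

To a minimizer $g$ of value $\alpha>0$ we associate the number
$$\rho=\alpha^{-2}\sum_e|g_e|\max(1,|g_e|).$$
Directly from the definitions,
$$\Psi(\alpha)=\alpha^2\rho+S(g),\qquad S(g)\le\alpha^2\rho.\tag{3}$$

The next lemma shows that a certain weighted length is the same for all flows of a given value on the support of $g$.

**Lemma 3.** *Let $g$ be a minimizer of value $\alpha>0$, and orient the edges so that $g\ge0$. Every flow $y$ of value $j$ with $\operatorname{supp}(y)\subseteq\operatorname{supp}(g)$ satisfies*
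$$\sum_ey_e\max(1,g_e)=j\alpha\rho.$$
*Moreover, $2\alpha\rho$ is a subgradient of $\Psi$ at $\alpha$.*

**Proof.** The objective is finite and convex and the constraints are affine. Hence there is a multiplier $\phi$ with $2(A^\top\phi)_e\in\partial\psi(g_e)$ for all $e$ and $2b^\top\phi\in\partial\Psi(\alpha)$. For $x>0$ we have $\psi'(x)=2\max(1,x)$. Therefore
$$\sum_ey_e\max(1,g_e)=y^\top A^\top\phi=j\,b^\top\phi.$$
The choice $y=g$ shows that $b^\top\phi=\alpha\rho$. ∎

It remains to choose $\alpha$ so that the budget is respected.

**Proposition 4.** *Let $\delta\in(0,1/100]$ be rational. In time polynomial in the size of the graph and of $\delta$, we can find $\alpha\ge1$ and a minimizer $g$ of value $\alpha$ such that*
$$S(g)\le k,\qquad\rho\le(1+\delta)R^*,\qquad k\le(1+\delta)^2\alpha^2R^*.$$

**Proof.** At $\alpha=1$, a shortest path and (3) give $2S(g)\le\Psi(1)\le2d$, so $S(g)\le k$.

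Next consider $\alpha=k/\delta$. If the minimizer has $S(g)\le k$, we return it. Indeed, (1)–(3) give $\rho\le R^*+\delta^2/k\le(1+\delta)R^*$ and $\alpha^2R^*\ge k$.

Otherwise, bisection finds values $1\le\alpha<\alpha'\le(1+\delta)\alpha$ with minimizers $g,g'$ such that $S(g)\le k<S(g')$. Let $\rho'$ be associated with $g'$. By (2) and (3),
$$k<S(g')\le\alpha'^2\rho'=\Psi(\alpha')-S(g')\le\alpha'^2R^*.$$
This proves the third inequality, and also that $\rho'\le R^*$. Subgradients of a convex function are monotone, so Lemma 3 gives $\alpha\rho\le\alpha'\rho'$. Hence $\rho\le(1+\delta)R^*$. ∎

## 4. The Integrality Gap

In this section and the next, $\alpha$, $g$ and $\rho$ are given by Proposition 4, and the edges are oriented so that $g\ge0$. For an integer $j$ with $1\le j\le\alpha$ we set
$$\gamma=\alpha/j,\qquad x=g/\gamma,\qquad\omega_e=\max(1/\gamma,\,x_e).$$
Then $x$ is a flow of value $j$. Dividing the identity in Lemma 3 by $\gamma$ gives
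$$\sum_e\omega_ey_e=j^2\rho\qquad\text{for every }y\in P(x).\tag{4}$$

Each coordinate in $P(x)$ is confined either to $[0,1]$ or to $[1,\infty)$. Hence $S$ is affine on $P(x)$. At an integral point it equals the size of the support. This suggests the following method.

> **Algorithm 1.** Rounding of the relaxation.
>
> 1. Compute $\alpha$ and $g$ by Proposition 4.
> 2. Set $j=\lfloor\alpha\rfloor$ and $x=jg/\alpha$.
> 3. Find an integral $F\in P(x)$ that minimizes $S$.
> 4. Return $H=\operatorname{supp}(F)$.

**Theorem 5.** *Algorithm 1 returns a set $H$ with $|H|\le k$ and $R(H)\le2(1+\delta)R^*$. The integrality gap of the relaxation is exactly $2$.*

**Proof.** By Lemma 2, $|H|=S(F)\le S(x)\le S(g)\le k$. Since $\alpha\ge1$, we have $\gamma<2$. For every edge, therefore,
$$F_e\le\lceil x_e\rceil\le2\max(1/2,x_e)\le2\omega_e.$$
By (4), $\|F\|_2^2\le2\sum_e\omega_eF_e=2j^2\rho$. As $F/j$ is a unit flow on $H$, we obtain $R(H)\le2\rho\le2(1+\delta)R^*$. Letting $\delta$ tend to zero shows that $\mathrm{OPT}\le2R^*$.

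The lower bound is known, and we include an example for completeness. Take two disjoint paths of length $\ell$ from $s$ to $t$, and $k=2\ell-1$. Then $\mathrm{OPT}=\ell$, while $\theta_e=k/(2\ell)$ gives $R^*\le\ell^2/k$. The ratio is at least $2-1/\ell$. ∎

**Remark 6.** The factor $1+\delta$ disappears when we compare with $\mathrm{OPT}$. By Kirchhoff's formula, every finite $R(H)$ is a ratio of two positive integers which are at most $2^m$. For $c\in\{2,11/6\}$, the number $R(H)/(c\,\mathrm{OPT})$ thus has denominator at most $11\cdot4^m$. If it is at most $1+\delta$ with $\delta=4^{-m}/100$, then it is at most one.

## 5. Improved Approximation

The factor $2$ in Theorem 5 has two sources. The value $\alpha$ may be just below $2$, and an edge with flow just above $1$ may be rounded up to $2$. We now address both.

### 5.1 Arbitrary Budgets

When $\alpha$ is small, the optimal network is well approximated by two paths. When $\alpha$ is larger, we can leave some of the budget unused and spend it on avoiding costly roundings.

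**Theorem 7.** *There is a deterministic polynomial time algorithm which returns a set $H$ with $|H|\le k$ and $R(H)\le\frac{11}{6}\mathrm{OPT}$.*

**Proof.** We take $\delta$ as in Remark 6 and distinguish two cases.

*Case 1: $\alpha\ge18/5$.* Let $j=\lfloor5\alpha/6\rfloor\ge3$, so that $6/5\le\gamma\le8/5<5/3$. Let $W$ be the interpolant of
$$\sum_e\big(y_e^2-\tfrac53\,\omega_ey_e\big)_+.$$
If $x_e\le1$ or $x_e\ge6/5$, then $\lceil x_e\rceil\le\frac53\omega_e$, and the edge contributes nothing to $W$. If $1<x_e<6/5$, then $\omega_e=x_e$, and its contribution to $W(x)$ is
$$(x_e-1)\Big(4-\frac{10}{3}x_e\Big)=x_e^2\Big(2-\frac2{x_e}\Big)\Big(\frac2{x_e}-\frac53\Big)\le\frac{x_e^2}{36}.$$
By (4), $W(x)\le j^2\rho/36$.

Let $T(y)=\sum_{e:\,g_e<1}y_e$, so that $T(x)\le\frac56T(g)$. We apply Lemma 2 to
$$h(y)=\frac{T(y)}{T(g)}+\frac{6W(y)}{j^2\rho}.$$
If $T(g)=0$, then $T$ vanishes on $P(x)$ and we omit the first term. Both terms are nonnegative on $P(x)$, and $h(x)\le1$. We therefore obtain an integral $F$ with $T(F)\le T(g)$ and $W(F)\le j^2\rho/6$. Consequently
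$$|\operatorname{supp}(F)|\le|\{e:g_e\ge1\}|+T(g)=S(g)\le k$$
and
$$\|F\|_2^2\le\frac53\sum_e\omega_eF_e+W(F)\le\frac{11}{6}j^2\rho.$$
The claim follows for $H=\operatorname{supp}(F)$ from Proposition 4 and Remark 6.

*Case 2: $\alpha<18/5$.* Proposition 4 gives $k\le(1.01\cdot3.6)^2\,\mathrm{OPT}<\frac{40}{3}\mathrm{OPT}$. It suffices to find a feasible $H$ with $R(H)\le\mathrm{OPT}+k/16$.

We build an auxiliary graph on the same vertices, with two kinds of links.

- Each original edge is a link of size $1$ and weight $1$.
- Each pair $u,v$ that is joined by two edge-disjoint paths is a link of size $D(u,v)$ and weight $D(u,v)/4$. Here $D(u,v)$ is the least total length of two such paths, which is found by a minimum cost flow computation.

Each link stands for a subgraph with as many edges as its size, in which the resistance between the two ends is at most its weight. By dynamic programming over vertices and sizes, we find a walk from $s$ to $t$ of least weight among those of total size at most $k$. Let $H$ be the union of the corresponding subgraphs. Then $|H|\le k$. By monotonicity and the triangle inequality, $R(H)$ is at most the weight of the walk.

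To bound this weight, let $f$ be the unit electrical flow in an optimal network, oriented so that $f\ge0$. Between consecutive integers, the interpolant of $y^2$ exceeds $y^2$ by at most $1/4$. Lemma 2 thus gives an integral $F\in P(2f)$, with at most $k$ nonzero entries, such that $\|F\|_2^2\le4\,\mathrm{OPT}+k/4$.

Since $F$ has no directed cycles, it is the sum of two paths which traverse their common edges in the same order. The common edges, and the pairs of subpaths that remain, form a walk of size at most $k$ and weight at most $\|F\|_2^2/4\le\mathrm{OPT}+k/16$. ∎

### 5.2 Large Budgets

On average, rounding increases the energy by a factor of at most about $9/8$. When there are many paths, we can meet this average and the budget together by giving up one path.

**Theorem 8.** *Let $\varepsilon\in(0,1)$ be rational and let $k\ge100\,d/\varepsilon^2$. In deterministic polynomial time we can find a set $H$ with $|H|\le k$ and $R(H)\le(9/8+\varepsilon)R^*$.*

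**Proof.** Take $\delta=\varepsilon/100$ and $j=\lfloor\alpha\rfloor$. By Proposition 4 and (1), $\alpha\ge9.9/\varepsilon$. Hence $\gamma\le9/8$ and $j-1\ge7/\varepsilon$.

Let $Q$ be the interpolant of $\|y\|_2^2$. The contribution of an edge to $Q(x)$ is

- $x_e\le\gamma\omega_ex_e$, if $x_e\le1$;
- $3x_e-2=\frac98x_e^2-\frac18(3x_e-4)^2$, if $1\le x_e\le2$;
- at most $x_e^2+\frac14$, if $x_e\ge2$.

In each case it is at most $\frac98\omega_ex_e$, so (4) gives $Q(x)\le\frac98j^2\rho$.

Let $z$ be a vertex of $P(x)\cap\{S\le k\}$ that minimizes $Q$. Since $x$ belongs to this polytope, $Q(z)\le Q(x)$. If $z$ is integral, we set $F'=z$.

Otherwise $S(z)=k$, and $z$ lies in the interior of an edge of $P(x)$ whose integral endpoints satisfy $S(F_0)<k<S(F_1)$. Adjacent vertices of $P(x)$ differ by one unit of flow around a simple cycle of the underlying graph. Choose $\lambda\in\mathbb R$ so that $Q+\lambda S$ takes the same value at $F_0$ and $F_1$, and hence at $z$.

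We pass from $F_0$ to $F_1$ by changing one coordinate at a time, continuously and in the order of the cycle. The increments of $Q+\lambda S$ sum to zero. We can therefore choose the first edge so that all partial sums are nonpositive, by starting just after a position where the partial sum is largest. At some point $y$ of this passage $S(y)=k$, and there $Q(y)\le Q(z)$. We set $F'=\lfloor y\rfloor$, which changes at most one coordinate.

In both cases $F'$ is integral and nonnegative, has at most $k$ nonzero entries, and satisfies $\|F'\|_2^2\le\frac98j^2\rho$. It differs from a flow of value $j$ by at most one unit along a path. Thus $AF'=jb+1_u-1_v$ for some vertices $u,v$, possibly equal. A decomposition of $F'$ into unit paths and cycles then contains at least $j-1$ paths from $s$ to $t$. The sum of $j-1$ such paths is at most $F'$ on every edge. For $H=\operatorname{supp}(F')$ we conclude that
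$$R(H)\le\frac98\Big(\frac j{j-1}\Big)^2\rho\le\frac98\Big(1+\frac\varepsilon7\Big)^2(1+\delta)R^*\le\Big(\frac98+\varepsilon\Big)R^*.\qquad∎$$

## 6. Hardness of Approximation

We now show that the ratios in Section 5 cannot be brought arbitrarily close to one. We use the following theorem of Petrank (1994) on three-dimensional matching. There is a constant $\kappa>0$ such that, given a family of triples on $3n$ elements, it is NP-hard to distinguish whether the family contains $n$ disjoint triples or at most $(1-\kappa)n$.

**Theorem 9.** *There is a constant $c>1$ such that approximating $\mathrm{OPT}$ within a factor $c$ is NP-hard.*

**Proof.** Fix an integer $L\ge\max(1764,\,2/\kappa)$. The graph has a vertex for each triple and for each element. Each triple is joined to its three elements by *short* edges. Separate paths of length $L$ join $s$ to every triple, $s$ to every element, and every element to $t$. The budget is $k=7nL+3n$.

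Suppose there are $n$ disjoint triples. Send one unit from $s$ to each of them and to each element. Send $1/3$ along each short edge of the chosen triples, and $4/3$ from each element to $t$. This flow has value $4n$, uses $k$ edges, and has energy
$$\mathcal E=\tfrac{28}{3}nL+\tfrac13n.$$

Now suppose there are at most $(1-\kappa)n$ disjoint triples. Let $f$ be any flow of value $4n$ on at most $k$ edges. Let $x_v$ be its value on the path from $s$ to $v$, and $z_v$ its value on the path from $v$ to $t$. We write
$$x^2+1_{x\ne0}=2x+p(x),\qquad z^2+1_{z\ne0}=\tfrac83z-\tfrac79+q(z).$$
Here $p(x)=(x-1)^2$ and $q(z)=(z-\frac43)^2$ away from zero, while $p(0)=0$ and $q(0)=\frac79$. Since $\sum x_v=\sum z_v=4n$,
$$\|f\|_2^2+|\operatorname{supp}(f)|=\tfrac{49}{3}nL+X,\tag{5}$$
where
$$X=L\sum_vp(x_v)+L\sum_vq(z_v)+\sum_{e\text{ short},\ f_e\ne0}(f_e^2+1).$$

All terms of $X$ are nonnegative. We distribute them among the components of the graph formed by the triples, the elements and the short edges that carry flow. Consider a component with $a$ triples and $y\ge1$ elements.

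1. Suppose $a\ge2$. The component has between $a+y-1$ and $3a$ edges. Hence $y\le2a+1\le5(a-1)$, and its share of $X$ is at least $a+y-1\ge6y/5$.

2. Suppose $a=1$, $y=3$, and the triple receives flow $x\ne0$ from $s$. The flows on its short edges sum to $x$, so the share is at least $3+x^2/3+L(x-1)^2\ge\frac{10}3-\frac1{9L}$.

3. In the remaining cases $a\le1$ and $y\le3$. We claim that some value of $p$ or $q$ in the component is at least $1/441$. If not, each $z_v$ is strictly within $1/21$ of $4/3$, and each nonzero $x_v$ is strictly within $1/21$ of $1$. There are at most seven such terms. By conservation of flow, the number $i$ of nonzero $x_v$ satisfies $|i-4y/3|<1/3$. This forces $y=3$ and $i=4$, which is case 2. The share is therefore at least $L/441\ge4\ge6y/5$.

The components in case 2 give disjoint triples, so their number $n'$ is at most $(1-\kappa)n$. Thus
$$X\ge\tfrac{10}3n'-\tfrac n{9L}+\tfrac{18}5(n-n')\ge\tfrac{10}3n+\tfrac4{15}\kappa n-\tfrac n{9L}\ge\tfrac{10}3n+\tfrac15\kappa n.$$
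Since $\mathcal E+k=\frac{49}3nL+\frac{10}3n$, equation (5) gives
$$\|f\|_2^2\ge\mathcal E+\frac{\kappa n}5\ge\Big(1+\frac{\kappa}{50L}\Big)\mathcal E.$$
Any $c$ with $1<c<1+\kappa/(50L)$ has the required property. ∎

In these instances $d=2L$ is constant while $k$ grows with $n$. The hardness therefore also holds in the regime of Theorem 8.

## 7. Extensions

In this section we examine how far the factor $2$ extends beyond unweighted networks.

### 7.1 Totally Unimodular Systems

The proof of Theorem 5 makes little use of the graph, and it applies to sparse solutions of other linear systems.

**Corollary 10.** *Let $A$ be totally unimodular and $b\ne0$. Suppose that $Aw=b$ has a solution in $\{-1,0,1\}^m$ with at most $k$ nonzero entries. Then*
$$\min\{\|w\|_2^2:\ Aw=b,\ |\operatorname{supp}(w)|\le k\}\le2\min\{\|w\|_{(k)}^2:\ Aw=b\}.$$

**Proof.** The given solution shows that $\Psi(1)\le2k$. Since $b$ is a nonzero integer vector, every solution has $\|w\|_1\ge1$, so $R^*\ge1/k$. These are the only facts about the graph used in Section 3. Changing the signs of columns preserves total unimodularity, so Lemma 2 and the proof of Theorem 5 apply without change. ∎

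### 7.2 General Costs and Resistances

In the weighted problem, each edge has a nonnegative cost and a positive resistance, and the budget bounds the total cost. The scale at which $\theta_e$ is clipped now depends on the edge, so there is no common unit to round to. The next result shows that no other method can recover a constant ratio.

**Theorem 11.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the weighted problem has no polynomial time approximation algorithm with constant ratio.*

We defer the proof to the appendix. It encodes a unique game in a random network, where a good labeling provides many direct connections between the two sides. If there is no good labeling, most of the current must take long or congested routes.

## 8. Conclusion

We proved that the convex relaxation of network design for effective resistance has integrality gap $2$. The proof treats the relaxation as a $k$-support norm problem and rounds the flow at the scale set by the multiplier. We also obtained the ratios $11/6$ in general and $9/8+\varepsilon$ for large budgets. Under standard complexity assumptions, we ruled out an approximation scheme and, in the weighted case, any constant ratio.

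The best possible constant for the unweighted problem remains open. So does the existence of a polylogarithmic approximation for the weighted problem.

## Appendix A. Proof of Theorem 11

A *unique game* with alphabet size $q$ consists of disjoint vertex sets $U,V$ and a distribution $\mu$ on constraints $e=(u,v,\pi_e)$, where $u\in U$, $v\in V$ and $\pi_e$ is a permutation of $\{1,\dots,q\}$. Its *value* is the maximum, over labelings of the vertices, of the probability that $\pi_e$ maps the label of $u$ to the label of $v$. We use two known results.

- For every $\sigma_0>0$ there is $q_0\ge2$ such that it is NP-hard to distinguish unique games with alphabet size $q_0$ and value at least $1/3$ from those with value at most $\sigma_0$. This is a consequence of the 2-to-2 games theorem (Dinur et al., 2018; Khot et al., 2023).
- If a unique game has value at most $\sigma_0$, its $r$-fold parallel repetition has value at most $(4\sigma_0)^{r/4}$ (Dinur and Steurer, 2014).

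It follows that for every $\sigma>0$ there is $q_0$ with the following property. For every fixed $r$, it is NP-hard to distinguish value at least $3^{-r}$ from value at most $\sigma^r$, for unique games with alphabet size $q=q_0^r$.

**Parameters.** Fix $K\ge3$. Let $L=\lceil20\sqrt K\rceil$ and $\sigma=6^{-L(2L+3)}$, and take the corresponding $q_0$. Let $D_0\ge150KL\log_2(3q_0)$ be an even integer. Let $r$ be a sufficiently large constant, depending on these choices, and set
$$D=3^rD_0,\qquad B=6^{Lr}.$$

Given a game, let $n=|U|+|V|$, and let $\mu(w)$ denote the total probability of the constraints at $w$. Replace each vertex $w$ by $\lceil n\mu(w)\rceil$ copies, and divide each constraint equally among the pairs of copies. A labeling of the copies amounts to a randomized labeling of the original game, so the value is unchanged. There are now at most $3n$ vertices, and $\mu(w)\le1/n$ for each of them.

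We further split each constraint into $D$ equal parallel ones. The numbers $p_e=Dn\mu(e)$ then satisfy $p_e\le1$ and $\sum_{e\ni w}p_e\le D$.

**The network.** Let $N=D_0n/2$ and $\eta=N/(60nD^2)$. The vertices are $s$, $t$, a *hub* for each vertex $w$ of the game, and a *label* $(w,a)$ for each $a\le q$. The edges are as follows.

- We join $s$ to each hub in $U$, and $t$ to each hub in $V$, with cost $0$ and resistance $\eta$.
- We join each hub to each of its labels, with cost $1$ and resistance $\eta$.
- For each constraint $e=(u,v,\pi_e)$ and each $a$, independently with probability $p_e$, we add a *middle edge* between $(u,a)$ and $(v,\pi_e(a))$. It has cost $n/N$ and resistance $1$.

The budget is $4n$.

**Games of value at least $3^{-r}$.** Fix an optimal labeling. The number of middle edges between its labels is a sum of independent indicators with mean at least $2N$. By Chebyshev's inequality it is at least $N$, except with probability $2/N$.

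The number of middle edges at a label has second moment at most $2D^2$. By Markov's inequality, the squares of these numbers over the chosen labels sum to at most $60nD^2$, except with probability $1/10$.

When both events occur, we buy the free edges, the edges from the hubs to the chosen labels, and $N$ middle edges between those labels. The cost is at most $4n$. Sending one unit through each of these middle edges gives a flow of value $N$ and energy at most $N+2\eta\cdot60nD^2=3N$. With probability at least $4/5$, the optimum is therefore at most $3/N$.

**Games of value at most $\sigma^r$.** Let $\Lambda$ be a set of at most $4n$ labels, and let $\Lambda_w$ be the number of them at hub $w$. Consider a simple path of between $1$ and $L$ middle edges, from a label in $\Lambda$ at $w$ to a label in $\Lambda$ at $w'$. We call it *rare* if either

(i) $\Lambda_{w'}>B\Lambda_w$, or

(ii) $w\in U$, $w'\in V$ and $\Lambda_w,\Lambda_{w'}\le B^{L+1}$.

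We first show that there are few edge-disjoint rare paths. Fix $\Lambda$ and a length $\ell\le L$.

The walks of length $\ell$ in the game that end at $w'$ have total weight at most $D^\ell$, where the weight of a walk is the product of its $p_e$. A walk that starts at $w$ lifts to $\Lambda_w$ walks on labels that start in $\Lambda$. The expected number of paths of type (i) is therefore at most
$$D^\ell\sum_{w'}\Lambda_{w'}/B\le4nD^\ell/B.$$

For type (ii), $\ell$ is odd. Let $M$ be the weighted adjacency matrix of all possible middle edges, with weights $n\mu(e)$. Call a nonnegative vector on the labels *light* if its entries at each hub sum to at most $B^{L+1}$. Since the constraints are permutations and $n\mu(w)\le1$, the matrix $M$ maps light vectors to light vectors.

After division by $B^{L+1}$, a light vector is dominated by a randomized labeling. Hence light vectors $x$ on the labels of $U$ and $y$ on the labels of $V$ satisfy
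$$x^\top My\le nB^{2L+2}\sigma^r=n/B.$$
Let $x$ and $y$ be the indicators of the permitted first and last labels. Applying the bound to $x$ and $M^{\ell-1}y$ shows that the expected number of paths of type (ii) is at most $D^\ell x^\top M^\ell y\le nD^\ell/B$.

The expected number $\lambda$ of rare paths thus satisfies
$$\lambda\le5nLD^L/B=5nLD_0^L\,2^{-Lr}\le n2^{-r}/3$$
for $r$ large. Let $m_0=\lceil5n\log_2(3q_0)\rceil$. Edge-disjoint paths are present independently. The probability that $m_0$ edge-disjoint rare paths are present is therefore at most
$$\frac{\lambda^{m_0}}{m_0!}\le\Big(\frac{3\lambda}{m_0}\Big)^{m_0}\le2^{-rm_0}\le(3q_0)^{-5nr}.$$
There are at most $(3q)^{4n}\le(3q_0)^{4nr}$ choices of $\Lambda$. With probability at least $5/6$, no $\Lambda$ has $m_0$ edge-disjoint rare paths. We assume this from now on.

Suppose that a subgraph within the budget has resistance at most $K/N$. Let $\Lambda$ be the set of labels whose edge to the hub is bought. Then $|\Lambda|\le4n$, and at most $4N$ middle edges are bought. The electrical flow of value $N$ has energy at most $KN$. We decompose it into simple paths from $s$ to $t$ and discard three classes.

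1. *Paths with more than $L$ middle edges.* By the Cauchy–Schwarz inequality, the absolute flows on the middle edges sum to at most $2\sqrt K\,N$. These paths carry at most $N/10$.

2. *Paths through a middle edge with flow above $10K$.* They carry at most $KN/(10K)=N/10$.

3. *Paths whose first hub has $\Lambda_w>B$.* There are at most $4n/B$ such hubs, and $B\ge36^r$. By the Cauchy–Schwarz inequality on their edges from $s$, these paths carry at most
$$\sqrt{\frac{4n}B\cdot\frac{KN}\eta}=2\cdot3^rN\sqrt{\frac{240K}B}\le\frac N{10}$$
for $r$ large.

The remaining paths carry at least $7N/10$. The hubs on such a path cut it into at most $L$ runs of middle edges, each of which begins and ends in $\Lambda$. If no run is of type (i), then every hub on the path has $\Lambda_w\le B^{L+1}$. The first hub is in $U$ and the last is in $V$, so some run is then of type (ii). Every remaining path therefore contains a rare run.

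Choose a maximal edge-disjoint family of these rare runs, and let $m_1$ be its size. Every remaining path uses one of the at most $m_1L$ edges of the family, and each of those edges carries at most $10K$. Hence
$$m_1\ge\frac{7N}{100KL}\ge\frac{D_0n}{30KL}\ge5n\log_2(3q_0).$$
Thus $m_1\ge m_0$, which is a contradiction. The optimum therefore exceeds $K/N$.

An approximation algorithm with ratio $K/3$ would distinguish the two kinds of games with bounded error. Since $K$ is arbitrary, the theorem follows. ∎

## References

D. Adjiashvili. Fault-tolerant shortest paths: beyond the uniform failure model. Preprint, 2013.

A. Argyriou, R. Foygel and N. Srebro. Sparse prediction with the $k$-support norm. *Advances in Neural Information Processing Systems*, 2012.

A. Berger, V. Bonifaci, F. Grandoni and G. Schäfer. Budgeted matching and budgeted matroid intersection via the gasoline puzzle. *Mathematical Programming*, 128, 2011.

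P. H. Chan, L. C. Lau, A. Schild, S. C.-W. Wong and H. Zhou. Network design for $s$-$t$ effective resistance. *ACM Transactions on Algorithms*, 18, 2022.

M. Dinitz, G. Kortsarz and R. Raz. Label cover instances with large girth and the hardness of approximating basic $k$-spanner. *ACM Transactions on Algorithms*, 12, 2016.

I. Dinur, S. Khot, G. Kindler, D. Minzer and M. Safra. Towards a proof of the 2-to-1 games conjecture? *ACM Symposium on Theory of Computing*, 2018.

I. Dinur and D. Steurer. Analytical approach to parallel repetition. *ACM Symposium on Theory of Computing*, 2014.

A. J. Hoffman and J. B. Kruskal. Integral boundary points of convex polyhedra. In *Linear Inequalities and Related Systems*, Princeton University Press, 1956.

S. Khot, D. Minzer and M. Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. *Annals of Mathematics*, 198, 2023.

M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20, 1980.

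R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

A. M. McDonald, M. Pontil and D. Stamos. New perspectives on $k$-support and cluster norms. *Journal of Machine Learning Research*, 17, 2016. arXiv:1512.08204.

A. B. Owen. A robust hybrid of lasso and ridge regression. *Contemporary Mathematics*, 443, 2007.

E. Petrank. The hardness of approximation: gap location. *Computational Complexity*, 4, 1994.

M. Pilanci, M. J. Wainwright and L. El Ghaoui. Sparse learning via Boolean relaxations. *Mathematical Programming*, 151, 2015.
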